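# The Price of an Activation Tie: Exact Logarithmic Regret and a Cube-Root Tradeoff in Learning to Activate and Scale

Claude

*Autonomous unpublished manuscript*

A platform divides an expected per-period budget between activating activities at a unit minimum and scaling them under square-root rewards. Yang et al. bound the regret of their optimistic policy VA-UCB by terms of order $\log T$, $\log^2T$, and, at activation ties, $T^{1/3}\log^{4/3}T$. We determine how far this bound can be lowered. For a known horizon, Tie-Aware Elimination (TAE) has $O(\log T)$ expected regret on every fixed positive-price instance, ties included, and retains the order of VA-UCB's worst-case bound. When feedback is uncorrelated across activities, its asymptotic coefficient is at most an explicit sum of a Lai–Robbins term and a Cramér–Rao term. A consistent policy can have a smaller upper limiting coefficient only on a null set of Bernoulli instances. Removing the cube root has a price. On a Bernoulli instance whose tied activities optimally receive nothing, regret at most $r$ forces regret $\Omega(\sqrt{T/r})$ nearby, for $1/T\le r\le cT^{1/3}$. On the two-activity family of Yang et al., we attain this frontier up to universal constants. At that family's fixed tie, VA-UCB has regret $\Omega(T^{1/3}\log^{2/3}T)$ and TAE has regret $O(\sqrt{\log T})$.

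*Key words:* resource allocation; semi-bandit learning; asymptotic optimality; superefficiency

## 1. Introduction

When activities require a minimum commitment, one resource price determines which of them to run and how much to invest in each. An activity whose mean reward equals this price is *tied*. Because the price is endogenous, ties are common: any activity that is optimally activated with a fractional probability is tied.

Yang et al. introduce a semi-bandit model of this problem. The largest term in their instance-dependent bound comes from ties and has order $T^{1/3}$ up to logarithms. They also prove a cube-root lower bound, but on a pair of instances that changes with the horizon. This leaves the cost of a fixed tie undetermined. It also leaves open whether their $\log^2T$ scaling term is necessary.

The difficult ties are those that receive no resources at the optimum. Activating such an activity with probability $p$ yields $p$ observations per period at a loss of order $p^2$. Slow, steady exploration therefore buys $\sqrt T$ observations at bounded total cost, whereas an optimistic policy explores much faster and pays polynomially more. Slow exploration, however, is late to detect an activity that is slightly better than tied. We quantify both effects.

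### 1.1. Main Contributions

All results concern unit minima, square-root rewards, a conditional expected budget, and a known horizon.

1. **Logarithmic regret at every positive-price tie.** TAE has $O(\log T)$ expected regret on every fixed positive-price instance. On all instances its expected regret is at most $6\sqrt{KBT}\log(eKT)$, where $K$ counts activities and $B$ is the budget (Theorem 1).

2. **The exact coefficient.** Under uncorrelated feedback, TAE's asymptotic coefficient is at most an explicit quantity $\kappa(\boldsymbol\mu)$. Every consistent policy has upper limiting coefficient at least $\kappa(\boldsymbol\mu)$ on almost every Bernoulli instance (Theorem 2).

3. **A tradeoff between a tie and its neighbors.** At every Bernoulli tie that receives no resources, regret at most $r\in[1/T,cT^{1/3}]$ forces regret $\Omega(\sqrt{T/r})$ nearby (Theorem 3). On the two-activity family of Yang et al., this is sharp up to constants for $1/T\le r\le T^{1/3}$ (Theorem 4). Their cube-root rate is one endpoint of this frontier.

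4. **A polynomial cost of optimism.** With a confidence factor of order $\log T$, VA-UCB has regret $\Omega(T^{1/3}\log^{2/3}T)$ on a fixed instance where TAE has regret $O(\sqrt{\log T})$ (Proposition 1).

### 1.2. Literature Review

We discuss exact regret constants, estimation costs under curvature, and tradeoffs across instances.

**1.2.1. Asymptotically optimal bandit policies.** Lai and Robbins (1985) identify the optimal logarithmic coefficient for classical bandits. Luedtke et al. (2019) do so for multiple plays under an expected per-period budget, allowing ties. With all capacities equal to one, our model is a case of theirs and our coefficient reduces to theirs. Our loss decomposition and activation lower bound extend that line of argument. Their model has no scaling decision, which is the source of both our second term and the cube root. Lattimore and Szepesvári (2017) show that optimism can miss the optimal logarithmic coefficient in linear bandits. Here it misses the logarithmic order.

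**1.2.2. Learning under curvature.** Berthet and Perchet (2017) and Fontaine et al. (2020) obtain fast rates for curved allocation objectives. Goldenshluger and Zeevi (2009) and Keskin and Zeevi (2014) derive regret lower bounds from the van Trees inequality (Gill and Levit 1995). We use the same inequality and track its constant. Null exceptional sets are familiar from the theory of superefficiency (Le Cam 1953).

**1.2.3. Thresholding and performance tradeoffs.** TAE combines Kullback–Leibler confidence intervals (Garivier and Cappé 2011), elimination (Even-Dar et al. 2006), and a monitored switch to a fallback policy (Bubeck and Slivkins 2012). Its treatment of small allocations follows the idea of Hodges' estimator. Similar thresholds address degeneracy in revenue management (Bumpensanti and Wang 2020).

Brown and Low (1996) bound the cost of estimating unusually well at one parameter. Lattimore (2015) trades off regret against different arms, and Chen and Lu (2026) trade off regret against allocation variability. Our frontier instead arises from the quadratic cost of sampling. Moscarini and Smith (2001) study Bayesian experimentation with convex sampling costs, where the sampling rate also responds to accumulated evidence.

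### 1.3. Organization

Section 2 gives the model and the coefficient. Section 3 describes two policies, Section 4 states the results, and Section 5 concludes. The appendices contain all proofs.

## 2. Model and Regret Coefficient

Section 2.1 recalls the model of Yang et al. Section 2.2 decomposes loss using the resource price, and Section 2.3 defines the coefficient.

### 2.1. Decisions, Feedback, and Regret

There are $K$ activities with known capacities $n_a\ge1$ and unknown means $\mu_a\in[0,1]$. The budget satisfies $0<B<\sum_an_a$. In period $t$, the platform draws allocations $Y_{t,a}\in\{0\}\cup[1,n_a]$. Their conditional means $\boldsymbol x_t$ given the past must lie in
$$\mathcal X=\Big\{\boldsymbol x:0\le x_a\le n_a,\ \sum_ax_a\le B\Big\}.$$
Each activity with $Y_{t,a}>0$ reveals $X_{t,a}\in[0,1]$ and earns $X_{t,a}\sqrt{Y_{t,a}}$. Given the past and the allocation, $X_{t,a}$ has mean $\mu_a$. Feedback is *uncorrelated* if distinct activities' observations are uncorrelated under the same conditioning. A *Bernoulli instance* has independent Bernoulli observations.

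Put $h(x)=\min\{x,\sqrt x\}$ and define
$$f_{\boldsymbol\theta}(\boldsymbol x)=\sum_a\theta_ah(x_a),\qquad J(\boldsymbol\theta)=\max_{\mathcal X}f_{\boldsymbol\theta},\qquad \ell_{\boldsymbol\theta}(\boldsymbol x)=J(\boldsymbol\theta)-f_{\boldsymbol\theta}(\boldsymbol x).$$
Expected regret $R_T$ is $TJ(\boldsymbol\mu)$ minus expected total reward. Jensen's inequality gives
$$R_T\ge\mathbb E\sum_{t\le T}\ell_{\boldsymbol\mu}(\boldsymbol x_t),$$
and activity $a$ is activated with conditional probability at most $x_{t,a}\wedge1$. Both bounds are equalities for the implementation used by our policies: allocate one unit with probability $x_a$ if $x_a<1$, and allocate $x_a$ otherwise.

Policies may depend on $T$. A policy is *consistent* if $R_T=o(T^\alpha)$ for every $\alpha>0$ on every Bernoulli instance in $(0,1)^K$. We write $\mathrm{kl}$ for Bernoulli relative entropy. The count and empirical mean of activity $a$ before period $t$ are $N_{t,a}$ and $\widehat\mu_{t,a}$. Empty averages are zero.

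### 2.2. Prices and Loss Decomposition

Let $y_a(s)$ be the projection of $s/2$ onto $[1,\sqrt{n_a}]$. At price $z>0$, the function $\theta_ah(x)-zx$ is maximized at $0$ if $\theta_a<z$, on $[0,1]$ if $\theta_a=z$, and at $y_a(\theta_a/z)^2$ if $\theta_a>z$. The largest total demand and the largest optimal budget multiplier are therefore
$$D_{\boldsymbol\theta}(z)=\sum_{a:\theta_a\ge z}y_a(\theta_a/z)^2,\qquad \lambda(\boldsymbol\theta)=\max\{z>0:D_{\boldsymbol\theta}(z)\ge B\},$$
with $\lambda(\boldsymbol\theta)=0$ if the set is empty. This price is nondecreasing in $\boldsymbol\theta$ (Yang et al., Proposition 2).

Define $\delta_a(x;\theta,z)=\max_{0\le x'\le n_a}[\theta h(x')-zx']-[\theta h(x)-zx]$. Duality gives, for $\boldsymbol x\in\mathcal X$,
$$\ell_{\boldsymbol\theta}(\boldsymbol x)\le z\Big(B-\sum_ax_a\Big)+\sum_a\delta_a(x_a;\theta_a,z),\quad\text{with equality at }z=\lambda(\boldsymbol\theta).\tag{1}$$

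### 2.3. The Coefficient

Fix an instance with $\lambda:=\lambda(\boldsymbol\mu)>0$. The inactive, tied, and profitable activities are
$$\mathcal I=\{a:\mu_a<\lambda\},\qquad\mathcal G=\{a:\mu_a=\lambda\},\qquad\mathcal P=\{a:\mu_a>\lambda\}.$$
For $a\in\mathcal P$, set $y_a^*=y_a(\mu_a/\lambda)$ and $x_a^*=(y_a^*)^2$. The tied activities optimally share
$$u^*=B-\sum_{a\in\mathcal P}x_a^*\in[0,|\mathcal G|].$$
The instance has an *idle tie* if $\mathcal G\ne\varnothing$ and $u^*=0$. The price-sensitive activities and their total allocation are
$$\mathcal H=\{a:n_a>1,\ 2\lambda\le\mu_a\le2\sqrt{n_a}\lambda\},\qquad S=\sum_{a\in\mathcal H}x_a^*.$$
On $\mathcal H$ we have $y_a^*=\mu_a/(2\lambda)$, so $\|\boldsymbol\mu_{\mathcal H}\|^2=4\lambda^2S$.

With $\sigma_a^2=\mu_a(1-\mu_a)$, define $\kappa(\boldsymbol\mu)=\kappa_{\rm act}+\kappa_{\rm sc}$, where
$$\kappa_{\rm act}=\sum_{a\in\mathcal I}\frac{\lambda-\mu_a}{\mathrm{kl}(\mu_a,\lambda)},\qquad
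\kappa_{\rm sc}=\begin{cases}\dfrac1{4\lambda}\displaystyle\sum_{a\in\mathcal H}\sigma_a^2\Big(1-\frac{x_a^*}S\Big),&u^*=0,\\[3mm]
\dfrac1{4\lambda}\displaystyle\sum_{a\in\mathcal H}\sigma_a^2+\frac{(1-\lambda)S}{u^*},&u^*>0.\end{cases}\tag{2}$$
The term $\kappa_{\rm act}$ pays for ruling out inactive activities, and $\kappa_{\rm sc}$ pays for estimating investment levels. When $u^*>0$, the price must be learned from tied activities, which supply $u^*$ observations per period. This explains the factor $1/u^*$.

## 3. Learning Policies for Activation Ties

Section 3.1 develops a policy for any number of activities. Section 3.2 gives a tunable policy for the two-activity family.

### 3.1. Tie-Aware Elimination (TAE)

TAE keeps every surviving activity above a small exploration floor and otherwise allocates using empirical means. Apparent ties are pooled if they deserve appreciable resources and held at the floor if they do not. A guard switches to optimism if the allocations become too costly under the upper confidence bounds.

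For $T\ge2$, set
$$\beta_n=\log(KT)+2\log(n+1),\qquad\gamma_t=\min\Big\{1,\ \frac BK,\ t^{-2/3}+\Big(\frac{\log T}{tT}\Big)^{1/4}\Big\}.$$
Let $[L_{t,a},U_{t,a}]$ be the set of $m\in[0,1]$ with $N_{t,a}\mathrm{kl}(\widehat\mu_{t,a},m)\le\beta_{N_{t,a}}$. It is $[0,1]$ before the first observation.

**Algorithm 1** TAE. Start with $\mathcal A_0=\{1,\dots,K\}$. In period $t$:

1. **Eliminate.** Set $\mathcal A_t=\{a\in\mathcal A_{t-1}:U_{t,a}\ge\lambda(\boldsymbol L_t)\}$.
2. **Detect ties.** Put $\widetilde\theta_a=\widehat\mu_{t,a}\mathbf 1\{a\in\mathcal A_t\}$ and let $\widetilde{\boldsymbol x}$ maximize $f_{\widetilde{\boldsymbol\theta}}$ on $\mathcal X$. Set $\widehat{\mathcal G}=\{a\in\mathcal A_t:|\widehat\mu_{t,a}-\lambda(\widetilde{\boldsymbol\theta})|\le t^{-1/16}\}$.
3. **Pool or hold.** Put $\theta_a=\widetilde\theta_a$ outside $\widehat{\mathcal G}$. If $\sum_{\widehat{\mathcal G}}\widetilde x_a>t^{-1/16}$, set $\theta_a$ on $\widehat{\mathcal G}$ to the average of all observations from $\widehat{\mathcal G}$. Otherwise set it to zero there.
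4. **Allocate.** Maximize $f_{\boldsymbol\theta}$ on $\mathcal X$ subject to $x_a\ge\gamma_t$ on $\mathcal A_t$ and $x_a=0$ elsewhere. Among the maximizers, choose $\boldsymbol x_t$ to maximize $f_{\boldsymbol U_t}$.
5. **Guard.** If $\sum_{s\le t}\ell_{\boldsymbol U_s}(\boldsymbol x_s)\le\sqrt{KBT}\log(eKT)$, implement $\boldsymbol x_t$. Otherwise, in every period $s\ge t$, implement a maximizer of $f_{\boldsymbol U_s}$ on $\mathcal X$ instead.

### 3.2. Ramped Activation (RAMP)

The local lower bound of Yang et al. uses Bernoulli instances $\nu_\Delta$ with $B=4$, capacities $(4,1)$, and means $(1,\frac14+\Delta)$. We allow all $\Delta\in[-\frac14,\frac34]$. Instance $\nu_0$ has an idle tie at price $\frac14$.

Allocation $(4-x,x)$ earns $2+\Delta x-\phi(x)$, where $\phi(x)=2-x/4-\sqrt{4-x}$. Let $\chi(s)$ maximize $sx-\phi(x)$ on $[0,1]$. Let $W_n$ be the sum of the first $n$ observations of activity 2, minus $n/4$.

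RAMP has a parameter $0<\gamma\le T^{-1/3}$. After $n$ observations it uses $x=\chi(s_n)$, where
$$s_0=\gamma,\qquad s_n=\max\Big\{\gamma,\ \min\Big\{\gamma\frac{W_n^4}{n^2},\frac{W_n}n\Big\}\Big\}.\tag{3}$$
Once $W_n\le-\sqrt{\gamma T}$, it sets $x=0$ permanently. The fourth power of the standardized evidence thus limits how quickly the policy approaches the empirical optimum.

## 4. Regret Guarantees and Lower Bounds

Sections 4.1 and 4.2 identify the optimal coefficient. Section 4.3 gives the tradeoff at idle ties, and Section 4.4 compares TAE with VA-UCB.

### 4.1. Regret of TAE

THEOREM 1 **(Uniform and fixed-instance bounds).** *TAE satisfies the following.*

*(i) On every instance, $R_T\le6\sqrt{KBT}\log(eKT)$.*

*(ii) On every fixed positive-price instance, $R_T=O(\log T)$.*

*(iii) If that instance has uncorrelated feedback, then $\limsup_TR_T/\log T\le\kappa(\boldsymbol\mu)$. If also $\mathcal I=\varnothing$, then $R_T\le\kappa(\boldsymbol\mu)\log T+O(\sqrt{\log T})$.*

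Part (i) has the order of VA-UCB's uniform bound. Parts (ii) and (iii) allow any number of ties and threshold equalities. Unlike Theorem 1 of Yang et al., they are asymptotic, with remainders that depend on the instance. Section 4.3 shows that such dependence is unavoidable.

### 4.2. Matching Lower Bound

THEOREM 2 **(Optimality of the coefficient).** *For every consistent policy and Lebesgue-almost every Bernoulli instance $\boldsymbol\mu\in(0,1)^K$,*
$$\limsup_{T\to\infty}\frac{R_T(\boldsymbol\mu)}{\log T}\ge\kappa(\boldsymbol\mu).$$

TAE is consistent, so it attains equality almost everywhere. The coefficient can be singular at an idle tie. On $\nu_\Delta$, formula (2) gives $\kappa\sim3/(8|\Delta|)$ as $\Delta\uparrow0$ and $\kappa\sim3/(32\Delta)$ as $\Delta\downarrow0$, whereas $\kappa=0$ at $\Delta=0$. The next results describe this singularity at a finite horizon.

### 4.3. The Tradeoff at an Idle Tie

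THEOREM 3 **(Cost of low regret at an idle tie).** *Let $\boldsymbol\mu$ be a positive-price Bernoulli instance with an idle tie, and let $g\in\mathcal G$. There are instance-dependent $c,c_1>0$ such that the following holds for every policy and every $1/T\le r\le cT^{1/3}$. If $\boldsymbol\mu'$ raises $\mu_g$ by $c_1(rT)^{-1/4}$, then*
$$R_T(\boldsymbol\mu)\le r\quad\Longrightarrow\quad R_T(\boldsymbol\mu')\ge c\sqrt{T/r}.$$

Logarithmic regret at an idle tie therefore forces worst-case regret $\Omega(\sqrt{T/\log T})$ in every neighborhood of it. Theorem 1(i) matches this dependence on $T$ up to logarithms. Conversely, a policy with regret $O(T^{1/3})$ uniformly over a neighborhood must pay $\Omega(T^{1/3})$ at the fixed tie itself.

THEOREM 4 **(Frontier on the two-activity family).** *There are universal $c,C,T_0>0$ such that, for $T\ge T_0$ and $1/T\le r\le T^{1/3}$,*
$$c\sqrt{T/r}\ \le\inf_{\pi:\,R_T^\pi(\nu_0)\le r}\ \sup_{\Delta}R_T^\pi(\nu_\Delta)\ \le\ C\sqrt{T/r}.$$
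*RAMP attains the upper bound with $\gamma$ proportional to $\sqrt{r/T}$.*

At $r=1$, bounded regret at the tie is compatible with square-root regret over the family. At $r=T^{1/3}$, the theorem removes the logarithmic gap between the local upper and lower bounds of Yang et al.

### 4.4. Comparison with VA-UCB

VA-UCB maximizes $f_{\boldsymbol\theta}$ with optimistic indices $\theta_a$. An unobserved activity has index one. Otherwise its index is the largest $u\in[0,1]$ satisfying
$$u-\widehat\mu_{t,a}\le\tfrac32\sqrt{u(1-u)l}+ul/3,\qquad l=L_c/N_{t,a},\tag{4}$$
where $L_c$ is a logarithmic confidence factor.

PROPOSITION 1 **(Fixed-instance cost of optimism).** *If $L_c=\Theta(\log T)$, VA-UCB has $R_T(\nu_0)=\Omega(T^{1/3}\log^{2/3}T)$. TAE has $R_T(\nu_0)=O(\sqrt{\log T})$.*

A sharper analysis of VA-UCB therefore cannot remove its cube-root term.

## 5. Conclusions and Future Work

Every fixed positive-price instance admits logarithmic regret, and (2) is the best coefficient at almost every Bernoulli instance. At an idle tie, the cube root is what a policy must pay to keep cube-root regret at all neighboring instances.

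Two questions remain. We attain the whole frontier only on the two-activity family, although its lower bound holds at every Bernoulli idle tie. Both policies also use the horizon, and we have not established anytime versions.

## References

Berthet Q, Perchet V (2017) Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *Advances in Neural Information Processing Systems* 30.

Brown LD, Low MG (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24(6):2524–2535.

Bubeck S, Slivkins A (2012) The best of both worlds: Stochastic and adversarial bandits. *Conference on Learning Theory*.

Bumpensanti P, Wang H (2020) A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7):2993–3009.

Chen Y, Lu J (2026) Bandit allocational instability. arXiv:2602.07472.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7:1079–1105.

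Fontaine X, Mannor S, Perchet V (2020) An adaptive stochastic optimization algorithm for resource allocation. *Algorithmic Learning Theory*, 319–363.

Garivier A, Cappé O (2011) The KL-UCB algorithm for bounded stochastic bandits and beyond. *Conference on Learning Theory*.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1(1–2):59–79.

Goldenshluger A, Zeevi A (2009) Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability* 19(4):1603–1633.

Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5):1142–1167.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6(1):4–22.

Lattimore T (2015) The Pareto regret frontier for bandits. *Advances in Neural Information Processing Systems* 28.

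Lattimore T, Szepesvári C (2017) The end of optimism? An asymptotic analysis of finite-armed linear bandits. *Artificial Intelligence and Statistics*.

Le Cam L (1953) On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* 1:277–330.

Luedtke A, Kaufmann E, Chambaz A (2019) Asymptotically optimal algorithms for budgeted multiple play bandits. *Machine Learning* 108:1919–1949.

Moscarini G, Smith L (2001) The optimal level of experimentation. *Econometrica* 69(6):1629–1644.

Yang J, Lu X, Wen Y, Chen C, Lu W, Zhou Z, Zhou J. Learning to activate and scale: Resource allocation with semi-bandit feedback. Manuscript.

## Appendix A. Allocation Lemmas

Unless called universal, the positive constants $c,C$ may depend on the instance and change between lines. They never depend on $t$ or $T$. Write $\delta_a(x)=\delta_a(x;\mu_a,\lambda)$.

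LEMMA 1 **(Loss geometry).** *Suppose $\lambda>0$.*

*(i) For $a\notin\mathcal P$, $\delta_a(x)\ge(\lambda-\mu_a)h(x)$, with equality if $x\le1$. For $a\in\mathcal H$, $\delta_a(x)\ge\lambda(h(x)-y_a^*)^2$, with equality if $x\ge1$.*

*(ii) $\ell_{\boldsymbol\mu}(\boldsymbol x)\ge c(\sum_{a\notin\mathcal P}x_a-u^*)_+^2$, where $c$ depends only on $K$, the capacities, and a positive lower bound on $\min_{\mathcal P}(\mu_a-\lambda)$.*

*(iii) If $u^*=0$, some $b\in\mathcal H$ has $x_b^*>1$. For any $u^*$, $D_{\boldsymbol\mu}(\lambda+s)\le B-cs$ for all small $s>0$.*

*Proof.* (i) In the two cases, $\delta_a(x)$ equals $\lambda x-\mu_ah(x)$ and $\lambda[x-2y_a^*h(x)+(y_a^*)^2]$. Use $x\ge h(x)$ and $x\ge h(x)^2$, respectively.

(ii) For $a\in\mathcal P$, the function $\delta_a$ has its minimum, zero, at $x_a^*\ge1$. It has slope $\lambda-\mu_a<0$ on $[0,1]$ and second derivative at least $\mu_an_a^{-3/2}/4$ on $[1,n_a]$. Hence $\delta_a(x)\ge c(x-x_a^*)^2$. Feasibility gives $\sum_{a\notin\mathcal P}x_a-u^*\le\sum_{\mathcal P}(x_a^*-x_a)$. Apply (1) and Cauchy–Schwarz.

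(iii) For small $s>0$,
$$D_{\boldsymbol\mu}(\lambda+s)=\sum_{\mathcal P}y_a\big(\mu_a/(\lambda+s)\big)^2\le B-u^*.$$
This settles $u^*>0$. If $u^*=0$, maximality of $\lambda$ forces some summand to decrease. Only those with $b\in\mathcal H$ and $x_b^*>1$ can do so, and they decrease at a positive rate. ∎

LEMMA 2 **(Price stability).** *Suppose $\lambda>0$, and let $\epsilon>0$ be sufficiently small.*

*(i) If $\theta_a\ge\mu_a-\epsilon$ on $\mathcal P$ and on $\lceil u^*\rceil$ members of $\mathcal G$, then $\lambda(\boldsymbol\theta)\ge\lambda-\epsilon$.*

*(ii) Suppose $\theta_a\le(\mu_a+\lambda)/2$ on $\mathcal I$ and $|\theta_a-\mu_a|\le\epsilon$ on $\mathcal P\cup\mathcal G$. When $u^*=0$, also allow $\theta_a=0$ throughout $\mathcal G$. Let $\boldsymbol x$ maximize $f_{\boldsymbol\theta}$ with floor $\gamma\in[0,\epsilon]$ on a set $\mathcal A\supseteq\mathcal P\cup\mathcal G$ and zero allocation elsewhere. The largest budget multiplier $z$ satisfies $|z-\lambda|\le C\epsilon$. Moreover, $\sum_ax_a=B$ and*
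$$x_a=y_a(\theta_a/z)^2\text{ on }\mathcal P,\quad x_a=x_a^*\text{ on }\mathcal P\setminus\mathcal H,\quad x_a\le1\text{ on }\mathcal G,\quad x_a\le\gamma\text{ on }\mathcal I.$$

*Proof.* The activities in (i) satisfy $\theta_a/(\lambda-\epsilon)\ge\mu_a/\lambda$. Their demand at price $\lambda-\epsilon$ is thus at least $\sum_{\mathcal P}x_a^*+\lceil u^*\rceil\ge B$. This proves (i), and also $z\ge\lambda-\epsilon$ in (ii).

At price $(1+\epsilon/\lambda)(\lambda+s)$ with $s>0$, demand including floors is at most $D_{\boldsymbol\mu}(\lambda+s)+K\gamma$. By Lemma 1(iii), this is below $B$ for $s=C\epsilon$. Hence $z\le\lambda+C\epsilon$.

The remaining claims follow from complementary slackness and the scalar maximizers in Section 2.2. For $a\in\mathcal P\setminus\mathcal H$, use that $y_a$ is constant near $\mu_a/\lambda$. ∎

## Appendix B. Proof of Theorem 1

### B.1. Confidence and the Uniform Bound

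Each observation has conditional moment generating function at most $1-\mu_a+\mu_ae^s$. Optional stopping therefore gives the Chernoff bound for the mean $\bar X_{a,n}$ of the first $n$ observations:
$$\mathbb P\big(n\text{ observations occur and }n\,\mathrm{kl}(\bar X_{a,n},\mu_a)>\beta\big)\le2e^{-\beta}.\tag{5}$$
Let $\mathcal E$ be the event that every confidence interval contains its mean. Summing (5) over $a$ and $n$ gives $\mathbb P(\mathcal E^c)\le2/T$. With $\Lambda=\log(eKT)$, Pinsker's inequality gives
$$(U_{t,a}-L_{t,a})^2\le\min\{1,6\Lambda/N_{t,a}\}.\tag{6}$$

We follow the uniform analysis of Yang et al., adding a term for the departure from optimism. On $\mathcal E$,
$$\ell_{\boldsymbol\mu}(\boldsymbol x_t)\le\ell_{\boldsymbol U_t}(\boldsymbol x_t)+\sum_a(U_{t,a}-L_{t,a})h(x_{t,a}).$$
The guard bounds the sum of the first terms by $\sqrt{KBT}\Lambda$. For the second terms, use $h(x)^2=x(x\wedge1)$ and
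$$\mathbb E\sum_t(x_{t,a}\wedge1)\min\{1,6\Lambda/N_{t,a}\}\le1+6\Lambda(1+\log T)\le7\Lambda^2.$$
Cauchy–Schwarz bounds their expected sum by $\sqrt{7KBT}\Lambda$. One period loses at most $\sqrt{KB}$, so $\mathcal E^c$ contributes at most $2\sqrt{KB}$. This proves (i).

### B.2. Regular Periods

Fix a positive-price instance. Sections B.2–B.5 analyze the policy without its guard, and B.5 then restores it.

Put $\Gamma_t=\sum_{s<t}\gamma_s$. For $2\le t\le T$, the definition of $\gamma_t$ gives
$$\gamma_t\le2t^{-1/4},\qquad\Gamma_t\ge c\max\Big\{t^{1/3},\ t^{3/4}\Big(\frac{\log T}T\Big)^{1/4}\Big\},\qquad\sum_{t\le T}\gamma_t(\gamma_t+t^{-1/2})=O(\sqrt{\log T}).\tag{7}$$

Let $\mathcal E_t$ be the event that both of the following hold:

- Every $a\in\mathcal A_t$ has $N_{t,a}\ge\Gamma_t/2$ and $|\widehat\mu_{t,a}-\mu_a|\le t^{-1/8}$.
- Every $a$ has $|N_{t,a}-\sum_{s<t}(x_{s,a}\wedge1)|\le t^{2/3}$.

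A survivor's past activation probabilities sum to at least $\Gamma_t$. By the multiplicative Chernoff bound, the probability that $a$ survives with $N_{t,a}<\Gamma_t/2$ is at most $e^{-\Gamma_t/8}$. Inequality (5) with Pinsker's inequality controls the means, and Azuma's inequality controls the second condition. Thus $\mathbb P(\mathcal E_t^c)\le C\exp(-ct^{1/12})$.

Call period $t$ *regular* if $\mathcal E\cap\mathcal E_t$ holds and $t\ge t_0$, for a large constant $t_0$. On $\mathcal E$, we have $\lambda(\boldsymbol L_s)\le\lambda$ for all $s$, so $\mathcal P\cup\mathcal G$ survives. In a regular period, Lemma 2(ii) with zero floor gives
$$\lambda(\widetilde{\boldsymbol\theta})=\lambda+O(t^{-1/8}),\qquad\sum_{\mathcal G}\widetilde x_a=u^*+O(t^{-1/8}).$$
Hence $\widehat{\mathcal G}=\mathcal G$, and Step 3 pools exactly when $u^*>0$. Lemma 2(ii) then applies to $\boldsymbol x_t$ with $\epsilon=2t^{-1/8}$. In particular, $x_{t,a}\ge1$ on $\mathcal P$ and $\sum_{\mathcal G}x_{t,a}=u^*+O(t^{-1/8})$.

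Let $\mathcal B_t$ be the event that every period in $[\sqrt t,t]$ is regular. Then
$$\mathbb P(\mathcal B_t^c)\le2/T+C\exp(-ct^{1/24}).\tag{8}$$
On $\mathcal B_t$,
$$N_{t,a}=t-O(\sqrt t)\ \text{ for }a\in\mathcal P,\qquad\sum_{\mathcal G}N_{t,a}=u^*t+O(t^{7/8}).\tag{9}$$

### B.3. Scaling Loss

Consider a regular period, and let $z$ be the largest multiplier in Step 4. Put $v_a=\sqrt{x_{t,a}}-y_a^*$ for $a\in\mathcal H$. By (1) and Lemmas 1 and 2,
$$\ell_{\boldsymbol\mu}(\boldsymbol x_t)=\sum_{\mathcal I}(\lambda-\mu_a)x_{t,a}+\lambda\|\boldsymbol v\|^2.\tag{10}$$
Norms and inner products in this subsection run over $\mathcal H$.

Write $e_a=\widehat\mu_{t,a}-\mu_a$. If $u^*>0$, let $e_0$ be the pooled mean minus $\lambda$. If $u^*=0$, let $e_0=\lambda\langle\boldsymbol\mu,\boldsymbol e\rangle/\|\boldsymbol\mu\|^2$. Set
$$\boldsymbol w=\boldsymbol e-e_0\boldsymbol\mu/\lambda,\qquad\xi=|e_0|+\sum_{\mathcal P}|e_a|,\qquad d=\sum_{a\notin\mathcal P}x_{t,a}-u^*.$$
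Lemma 2(ii) gives $|z-\lambda|\le C(\gamma_t+\xi)$.

The number $\sqrt{x_{t,a}}$ is the projection of $\theta_a/(2z)$ onto an interval containing $\mu_a/(2\lambda)$. Hence $v_a^2\le v_a[\theta_a/(2z)-\mu_a/(2\lambda)]$, and summing gives
$$2z\|\boldsymbol v\|^2\le\langle\boldsymbol v,\boldsymbol w\rangle-(z-\lambda-e_0)\langle\boldsymbol v,\boldsymbol\mu\rangle/\lambda.$$
The budget equation reads $-\langle\boldsymbol v,\boldsymbol\mu\rangle/\lambda=d+\|\boldsymbol v\|^2$. Therefore
$$(z+\lambda+e_0)\|\boldsymbol v\|^2\le\langle\boldsymbol v,\boldsymbol w\rangle+(z-\lambda-e_0)d.$$

The last term is at most $K\gamma_t|z-\lambda-e_0|$:

- If $u^*=0$, then $0\le d\le K\gamma_t$.
- If $u^*>0$ and $z>\lambda+e_0$, the tied activities are at the floor, so $d\le K\gamma_t$.
- If $u^*>0$ and $z<\lambda+e_0$, they each receive one unit, so $d\ge0$ and the term is nonpositive.

Now use $\langle\boldsymbol v,\boldsymbol w\rangle\le\lambda\|\boldsymbol v\|^2+\|\boldsymbol w\|^2/(4\lambda)$ and $z+e_0=\lambda+O(t^{-1/8})$. We obtain
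$$\lambda\|\boldsymbol v\|^2\le(1+Ct^{-1/8})\frac{\|\boldsymbol w\|^2}{4\lambda}+C\gamma_t(\gamma_t+\xi).\tag{11}$$

The martingales $M_a=N_{t,a}e_a$ satisfy $\mathbb EM_a^2\le\sigma_a^2\,\mathbb EN_{t,a}$. Define $\overline{\boldsymbol w}$ from $\boldsymbol w$ by replacing each $e_a$, $a\in\mathcal H$, with $M_a/t$. If $u^*>0$, also replace $e_0$ with $\sum_{\mathcal G}M_a/(u^*t)$. By (9), each replacement has relative error $O(t^{-1/8})$ on $\mathcal B_t$. Thus
$$\mathbb E[\|\boldsymbol w\|^2;\mathcal B_t]\le\mathbb E\|\overline{\boldsymbol w}\|^2+O(t^{-9/8}),\qquad\mathbb E\|\overline{\boldsymbol w}\|^2=O(1/t),\qquad\mathbb E[\xi;\mathcal B_t]=O(t^{-1/2}).$$

Under uncorrelated feedback, the martingales are orthogonal. If $u^*=0$, then $\overline{\boldsymbol w}$ is the projection of $\boldsymbol M/t$ orthogonal to $\boldsymbol\mu$, so
$$\mathbb E\|\overline{\boldsymbol w}\|^2\le\frac1t\sum_{\mathcal H}\sigma_a^2\Big(1-\frac{x_a^*}S\Big).$$
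If $u^*>0$, then (8) and (9) give
$$\mathbb E\|\overline{\boldsymbol w}\|^2\le\frac1t\sum_{\mathcal H}\sigma_a^2+4S\lambda(1-\lambda)\frac{u^*t+O(t^{7/8})}{(u^*t)^2}.$$
Both bounds are $4\lambda\kappa_{\rm sc}/t+O(t^{-9/8})$. Summing (10) and (11), and using (7) and (8), yields
$$R_T\le\sum_{\mathcal I}(\lambda-\mu_a)\mathbb EN_{T+1,a}+\kappa_{\rm sc}\log T+O(\sqrt{\log T}).\tag{12}$$
For general feedback, (12) holds with a finite constant in place of $\kappa_{\rm sc}$.

### B.4. Activation Loss

Put $t_1=\lceil\log^2T\rceil$ and $t_2=\lceil\log^{26}T\rceil$, and take $T$ large. Let $\mathcal C_j$ be the event that every period in $[\sqrt{t_j},T]$ is regular. As in (8),
$$t_2\,\mathbb P(\mathcal C_1^c)\to0,\qquad\mathbb P(\mathcal C_2^c)=O(1/T).$$

On $\mathcal C_j$, (9) holds for all $t\ge t_j$. No count exceeds $t$, so at least $\lceil u^*\rceil$ tied activities have count at least $ct$. By (6) and Lemma 2(i),
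$$\lambda(\boldsymbol L_t)\ge\lambda-C\sqrt{\log T/t}=\lambda-o(1)\qquad(t\ge t_j).\tag{13}$$
On $\mathcal C_2$, an inactive survivor at time $t_2$ would have at least $ct_2^{1/3}$ observations. Its upper bound would be $\mu_a+o(1)$, contradicting (13). All inactive activities are thus eliminated by $t_2$.

Fix $a\in\mathcal I$ and $0<\zeta<(\lambda-\mu_a)/2$, and set
$$n^*=\Big\lceil\frac{(1+\zeta)\log T}{\mathrm{kl}(\mu_a+\zeta,\lambda-\zeta)}\Big\rceil.$$
By (5), with probability $1-O(T^{-c})$ we have $\bar X_{a,n}\le\mu_a+\zeta$ for every attained $n\ge n^*$. Also, $n\,\mathrm{kl}(\mu_a+\zeta,\lambda-\zeta)>\beta_n$ for all such $n$, so the upper bound is then below $\lambda-\zeta$. If $\mathcal C_1$ also holds, (13) eliminates $a$ as soon as $t\ge t_1$ and $N_{t,a}\ge n^*$. Therefore
$$\mathbb EN_{T+1,a}\le\mathbb EN_{t_1,a}+n^*+t_2[\mathbb P(\mathcal C_1^c)+O(T^{-c})]+T\,\mathbb P(\mathcal C_2^c).$$
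Regular periods give $a$ at most $\gamma_t$, so $\mathbb EN_{t_1,a}\le\Gamma_{t_1}+O(1)=O(\log^{2/3}T)$. Letting $\zeta\downarrow0$ gives
$$\limsup_T\frac{\mathbb EN_{T+1,a}}{\log T}\le\frac1{\mathrm{kl}(\mu_a,\lambda)}.\tag{14}$$

### B.5. The Guard

Work on $\mathcal C_2$ with $t\ge t_2$, so $\mathcal A_t=\mathcal P\cup\mathcal G$. Surviving intervals have width at most $\rho_t=C\sqrt{\log T/\Gamma_t}$. Lemma 2(ii) gives $|z-\lambda|\le C(\rho_t+\gamma_t)$.

Let $z'$ be the largest $U_{t,a}$ among tied activities with $x_{t,a}<1$, or $\lambda$ if there are none. Then $\lambda\le z'\le\lambda+\rho_t$. Apply (1) at $(\boldsymbol U_t,z')$. The budget is exhausted, and the remaining terms are as follows.

- An eliminated activity keeps the upper bound it had at elimination, which is below $\lambda$. Its term is zero.
- A tied activity with $U_{t,a}>z'$ has $x_{t,a}=1$, so its term is zero. The term also vanishes if $U_{t,a}=z'$. If $U_{t,a}<z'$, the secondary maximization in Step 4 forces $x_{t,a}=\gamma_t$, and the term is at most $\rho_t\gamma_t$.
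- For $a\in\mathcal P$, the function $s\mapsto\max_{1\le y\le\sqrt{n_a}}(sy-y^2)$ has the $\frac12$-Lipschitz derivative $y_a(s)$. The term is therefore at most $\frac{z'}4(U_{t,a}/z'-\theta_a/z)^2\le C(\rho_t+\gamma_t)^2$.

By (7),
$$\sum_{t\le T}\ell_{\boldsymbol U_t}(\boldsymbol x_t)\le Ct_2+C\sum_{t=t_2}^T\Big(\frac{\log T}{\Gamma_t}+\gamma_t^2\Big)=O(\sqrt T\log^{3/4}T).$$
For large $T$, this is below the guard's allowance. The guarded and unguarded policies agree until the guard acts, which thus has probability $O(1/T)$. Restoring it adds $O(1)$ regret. Now (12) and (14) prove (ii) and (iii). ∎

## Appendix C. Proof of Theorem 2

Every $\boldsymbol\mu\in(0,1)^K$ has $0<\lambda<1$. Put $Z_a=\sum_th(x_{t,a})$, so $\mathbb EN_{T+1,a}\le\mathbb EZ_a$. By (1) and Lemma 1(i),
$$R_T\ge\sum_{\mathcal I}(\lambda-\mu_a)\mathbb EZ_a+Q_T,\qquad Q_T=\lambda\sum_{t\le T}\sum_{a\in\mathcal H}\mathbb E\big(h(x_{t,a})-y_a^*\big)^2.\tag{15}$$

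### C.1. Activation Term

Fix $a\in\mathcal I$, and let $\boldsymbol\mu'$ replace $\mu_a$ by $m\in(\lambda,1)$. A small amount $s$ can be released from an optimal allocation at reward cost $\lambda s+O(s^2)$. Take it from a tied activity if $u^*>0$, and from the activity in Lemma 1(iii) otherwise. Giving it to $a$ shows that $\eta:=J(\boldsymbol\mu')-J(\boldsymbol\mu)>0$. Also, $\ell_{\boldsymbol\mu'}(\boldsymbol x)\ge\eta-h(x_a)$.

For $F=\{Z_a\ge\eta T/2\}$, Markov's inequality and consistency give
$$\mathbb P_{\boldsymbol\mu}(F)+\mathbb P_{\boldsymbol\mu'}(F^c)\le T^{-1+o(1)}.$$
The Bretagnolle–Huber inequality bounds the left side below by $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}=\mathbb E_{\boldsymbol\mu}N_{T+1,a}\,\mathrm{kl}(\mu_a,m)$. Letting $m\downarrow\lambda$ shows that the first sum in (15) is at least $(\kappa_{\rm act}-o(1))\log T$.

It remains to show that $\limsup_TQ_T/\log T\ge\kappa_{\rm sc}$ almost everywhere.

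### C.2. Generic Instances

We may assume $\kappa_{\rm sc}>0$. Then $\mathcal H\ne\varnothing$, and $|\mathcal H|\ge2$ if $u^*=0$. Discard the instances where any of the following holds:

- $|\mathcal G|\ge2$.
- $|\mathcal G|=1$ and $u^*\in\{0,1\}$.
- Some $b\in\mathcal H$ has $\mu_b\in\{2\lambda,2\sqrt{n_b}\lambda\}$.

Recall that $\|\boldsymbol\mu_{\mathcal H}\|^2=4\lambda^2S$, and note that $S$ has finitely many possible values when $u^*\in\{0,1\}$. Each discarded instance therefore satisfies one of finitely many nontrivial equations $\mu_a=c\mu_b$ or $\|\boldsymbol\mu_{\mathcal H}\|^2=c\mu_b^2$. These instances form a null set.

At a remaining instance, the relevant threshold inequalities are strict. On a neighborhood, the sets $\mathcal G,\mathcal H,\mathcal P$ are constant and one of two formulas holds for all $a\in\mathcal H$:

- $\mathcal G=\varnothing$, $S$ is constant, and $y_a^*=\sqrt S\mu_a/\|\boldsymbol\mu_{\mathcal H}\|$.
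- $\mathcal G=\{g\}$, $0<u^*<1$, and $y_a^*=\mu_a/(2\mu_g)$.

Set $p_b=1$ on $\mathcal H$ and $p_g=u^*$. In both cases, differentiation gives
$$\kappa_{\rm sc}=\lambda\sum_{a\in\mathcal H}V_a,\qquad V_a=\sum_{b\in\mathcal H\cup\mathcal G}\frac{\sigma_b^2(\partial_by_a^*)^2}{p_b}>0.\tag{16}$$

### C.3. Scaling Term

Suppose the claim fails on a set of positive measure. By countable additivity, there are $\alpha\in(0,\frac18)$, $T_0$, and a positive-measure set $\Theta$ of generic instances on which
$$Q_T\le(1-8\alpha)\kappa_{\rm sc}\log T,\qquad R_T\le T^\alpha\qquad(T\ge T_0).\tag{17}$$
Let $\boldsymbol\mu^0\in\Theta$ be a Lebesgue density point, and let $\mathcal K$ be a small cube centered there. Put $q=1-|\Theta\cap\mathcal K|/|\mathcal K|$, which tends to zero as the cube shrinks. Below, $V_a$ is evaluated at $\boldsymbol\mu^0$.

Fix $T^{2\alpha}\le t\le T$. If $\mathcal G=\{g\}$, Lemma 1(ii) and Cauchy–Schwarz give, uniformly on $\Theta\cap\mathcal K$,
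$$\mathbb E_{\boldsymbol\mu}N_{t,g}\le u^*t+C\sqrt{tT^\alpha}=(u^*+o(1))t.\tag{18}$$

Draw $\boldsymbol m$ uniformly from $\mathcal K$ and set $\boldsymbol\mu=\boldsymbol m+\tau t^{-1/2}\boldsymbol\zeta$, where $\tau$ is a large constant. The coordinates of $\boldsymbol\zeta$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The density of $\boldsymbol\mu$ is at most $1/|\mathcal K|$, and $\mathbb P(\boldsymbol\mu\notin\Theta\cap\mathcal K)=q+o(1)$.

Fix $a\in\mathcal H$. Let $\widehat y$ be the projection of $h(x_{t,a})$ onto the range of $y_a^*$ over the support of $\boldsymbol\mu$ given $\boldsymbol m$. Projection cannot increase the error, and $(\widehat y-y_a^*)^2\le C\tau^2/t$.

For $b\in\mathcal H\cup\mathcal G$, let $k_b=\sigma_b^2\partial_by_a^*/p_b$, evaluated at $\boldsymbol\mu^0$. Set the other coordinates of $\boldsymbol k$ to zero. Let $\Sigma$ be the derivative in direction $\boldsymbol k$ of the log joint density of $\boldsymbol\mu$ and the history before $t$, given $\boldsymbol m$. The likelihood scores are the orthogonal martingales $M_b/\sigma_b^2$. Integration by parts and orthogonality give the van Trees identities
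$$\mathbb E[(\widehat y-y_a^*)\Sigma]=\mathbb E[\boldsymbol k\cdot\nabla y_a^*],\qquad\mathbb E\Sigma^2=\sum_bk_b^2\Big(\mathbb E\frac{N_{t,b}}{\sigma_b^2}+\frac{\pi^2t}{\tau^2}\Big).$$

Choose $\tau$ large, then $\mathcal K$ small, then $T$ large. The first expectation is then arbitrarily close to $V_a$. By (18) and $N_{t,b}\le t$, the ratio $\mathbb E\Sigma^2/t$ is at most $V_a$ plus an arbitrarily small amount. Cauchy–Schwarz gives
$$\mathbb E(\widehat y-y_a^*)^2\ge(1-\alpha)V_a/t.$$
The event $\boldsymbol\mu\notin\Theta\cap\mathcal K$ contributes at most $C\tau^2(q+o(1))/t\le\alpha V_a/t$. Hence
$$\frac1{|\mathcal K|}\int_{\Theta\cap\mathcal K}\mathbb E_{\boldsymbol\mu}\big(h(x_{t,a})-y_a^*\big)^2\,d\boldsymbol\mu\ge(1-2\alpha)\frac{V_a}t.$$

Sum over $a$ and $T^{2\alpha}\le t\le T$, using (16) and $\lambda(\boldsymbol\mu)\ge(1-\alpha)\lambda(\boldsymbol\mu^0)$ on $\mathcal K$. This gives
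$$\frac1{|\mathcal K|}\int_{\Theta\cap\mathcal K}Q_T\,d\boldsymbol\mu\ge(1-5\alpha)\kappa_{\rm sc}(\boldsymbol\mu^0)\log T-O(1).$$
For a small cube, (17) and continuity bound the left side by $(1-7\alpha)\kappa_{\rm sc}(\boldsymbol\mu^0)\log T$. This is a contradiction. ∎

## Appendix D. Proofs for Idle Ties

### D.1. Proof of Theorem 3

Lemma 1(ii) gives $\ell_{\boldsymbol\mu}(\boldsymbol x)\ge c_2h(x_g)^2$ for some $c_2\in(0,1]$. Thus $Z=\sum_th(x_{t,g})$ satisfies
$$\mathbb E_{\boldsymbol\mu}Z\le\bar n:=\sqrt{rT/c_2},\qquad\bar n\ge1.$$
Lemma 1(iii) provides $b\in\mathcal H$ with $x_b^*>1$, so $\lambda\le\frac12$. Raise $\mu_g$ by $\Delta=\lambda/(4\sqrt{\bar n})$.

Since $\mathrm{kl}(p,p')\le(p-p')^2/[p'(1-p')]$, the divergence between the two laws of the history is at most $\bar n\cdot8\Delta^2/(3\lambda)\le\frac1{12}$. Markov's and Pinsker's inequalities give $\mathbb P_{\boldsymbol\mu'}(Z\le4\bar n)\ge\frac12$.

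Starting from an optimum for $\boldsymbol\mu$, move $s=\Delta\min\{1,x_b^*-1\}$ from $b$ to $g$. By Lemma 1(i),
$$J(\boldsymbol\mu')-J(\boldsymbol\mu)\ge\Delta s-\lambda s^2\ge c_3\Delta^2.$$
On $\{Z\le4\bar n\}$, therefore,
$$\sum_t\ell_{\boldsymbol\mu'}(\boldsymbol x_t)\ge c_3\Delta^2T-\Delta Z\ge\frac{c_3\lambda^2T}{16\bar n}-\lambda\sqrt{\bar n}.$$
If $r\le cT^{1/3}$ with $c$ small, the second term is at most half the first. Losses are nonnegative, so $R_T(\boldsymbol\mu')\ge c_3\lambda^2T/(64\bar n)$, as required. ∎

### D.2. Proof of Theorem 4

Constants in this subsection are universal.

**Lower bound.** Theorem 3 covers $r\le r_0:=cT^{1/3}$. Suppose $r>r_0$. If $R_T(\nu_0)\le r_0$, apply Theorem 3 at $r_0$. Otherwise $R_T(\nu_0)>r_0\ge c^{3/2}\sqrt{T/r}$.

**Upper bound.** We show that RAMP satisfies
$$R_T(\nu_0)\le C\gamma^2T,\qquad\sup_\Delta R_T(\nu_\Delta)\le C/\gamma,\tag{19}$$
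with $C\ge1$. Taking $\gamma=\sqrt{r/(CT)}$ then proves the theorem. Since $\gamma\le T^{-1/3}$, each of $\gamma^2T$, $\sqrt{\gamma T}$, and $T^{1/3}$ is at most $1/\gamma$.

We have $\phi(0)=\phi'(0)=0$ and $\frac1{32}\le\phi''\le\frac1{20}$ on $[0,1]$. Hence $s\le\chi(s)\le32s$ for $s\in[0,1]$. The map $\chi$ is $32$-Lipschitz, so playing $\chi(s)$ on $\nu_\Delta$ loses at most $16(s-\Delta)^2$.

Write $x_t$ and $N_t$ for activity 2's allocation and count, and put $N=N_{T+1}$. Conditional on the uniform variables that randomize activation, $N$ is a bounded stopping time for the observation sequence. If $g_n\ge0$ depends on the first $n$ observations, then
$$\mathbb E\sum_tx_tg_{N_t}=\mathbb E\sum_{n<N}g_n.\tag{20}$$

*Case $\Delta\le0$.* The period loss is $|\Delta|x_t+\phi(x_t)$, with $\phi(x_t)\le x_t^2/40$. Wald's identity and the stopping rule give
$$|\Delta|\,\mathbb EN=-\mathbb EW_N\le\sqrt{\gamma T}+1.$$

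Put $\widetilde W_n=W_n-n\Delta$ and $q_n=\widetilde W_n^2/(n+1)$. If $W_n\le0$, then $s_n=\gamma$. Otherwise $0<W_n\le\widetilde W_n$. In either case, $s_n\le\gamma(1+4q_n^2)$.

The increments of $\widetilde W_n$ are centered and bounded by one. The conditional mean of $\widetilde W_{n+1}^4$ is thus at most $\widetilde W_n^4+8\widetilde W_n^2+3$. The nonnegative process $\widetilde W_n^4/(n+1)$ starts at zero and consequently has drift at most
$$-\tfrac12q_n^2+8q_n+2\le66-\tfrac14q_n^2.$$
Optional stopping gives $\mathbb E\sum_{n<N}q_n^2\le264\,\mathbb EN$. For $\Xi=\mathbb E\sum_tx_t^2$, identity (20) and Cauchy–Schwarz now yield
$$\Xi=\mathbb E\sum_{n<N}\chi(s_n)\le C\gamma\,\mathbb EN\le C\gamma\sqrt{T\Xi}.$$
Thus $\Xi\le C\gamma^2T$. This proves the first bound in (19), and the second for $\Delta\le0$.

*Case $\Delta>0$.* By Hoeffding's lemma, $e^{-8\Delta W_n}$ is a supermartingale. The probability of stopping is therefore at most $e^{-8\Delta\sqrt{\gamma T}}$. Expected loss after stopping is at most
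$$16T\Delta^2e^{-8\Delta\sqrt{\gamma T}}\le C/\gamma.$$

It remains to bound the expected sum of $(s_n-\Delta)^2$ over the periods before stopping, where $n=N_t$. Put $e_n=W_n/n-\Delta$ and consider three classes of periods.

(a) *Periods with $s_n=\gamma\ge\Delta$.* These contribute at most $\gamma^2T$.

(b) *Periods with $n\ge1$, $s_n\ge\Delta/2$, and $|s_n-\Delta|\le|e_n|$.* Here $|s_n-\Delta|\le s_n\le x_t$, so $(s_n-\Delta)^2\le\min\{x_t|e_n|,e_n^2\}$. By (20), the periods with $n<T^{2/3}$ contribute at most
$$\sum_{1\le n<T^{2/3}}\mathbb E|e_n|\le T^{1/3}.$$
The others contribute at most $T\,\mathbb E\sup_{n\ge T^{2/3}}e_n^2\le T^{1/3}$, by Doob's inequality for the reverse martingale $e_n$.

(c) *All other periods.* These have $s_n<\Delta$, because $s_n\ge\Delta$ and $s_n>\gamma$ imply $\Delta\le s_n\le W_n/n$, which is class (b). Suppose also that $n\ge1$ and $e_n\ge-\Delta/2$. Then $s_n<W_n/n$, since otherwise the period is again in class (b). By (3),
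$$s_n\ge\gamma W_n^4/n^2\ge\gamma n^2\Delta^4/16.$$
We always have $s_n\ge\gamma$, and $\mathbb P(e_n<-\Delta/2)\le e^{-n\Delta^2/2}$. By (20), this class contributes at most
$$\frac{\Delta^2}\gamma\Big[1+\sum_{n\ge1}e^{-n\Delta^2/2}+\sum_{n\ge1}\min\Big\{1,\frac{16}{n^2\Delta^4}\Big\}\Big]\le\frac{11}\gamma.$$

Adding the three contributions completes the proof of (19). ∎

### D.3. Proof of Proposition 1

At $\nu_0$ we have $\mathcal I=\varnothing$ and $\kappa=0$. Theorem 1(iii) gives the claim for TAE.

For VA-UCB, activity 1 always has index one. Let $F$ be the event that $W_n\ge-\frac14\sqrt{nL_c}$ for all $n\le T$. Hoeffding's maximal inequality on dyadic blocks gives
$$\mathbb P(F^c)\le(1+\log_2T)e^{-L_c/16}\to0.$$
On $F$, the value $u=\frac14+\frac14\min\{1,\sqrt l\}$ satisfies (4), since $u-\widehat\mu_{t,2}\le\frac12\sqrt l$ and $\frac32\sqrt{u(1-u)}>\frac12$. Thus, in every period,
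$$x_t\ge\tfrac14\min\{1,\sqrt{L_c/N_t}\}.$$

The period loss is $\phi(x_t)\ge x_t^2/64$. Put $n_0=T^{2/3}L_c^{1/3}$. If $\mathbb P(N>n_0)\ge\frac12$, Cauchy–Schwarz gives
$$R_T\ge\frac{(\mathbb EN)^2}{64T}\ge\frac{n_0^2}{256T}.$$
Otherwise $F\cap\{N\le n_0\}$ has probability at least $\frac14$ for large $T$, and $R_T\ge cTL_c/n_0$. Both bounds have order $T^{1/3}L_c^{2/3}$. ∎
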